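# A Short Proof of Sharp Root Anti-Concentration for Affine Boundaries

Claude

*Autonomous unpublished manuscript*

## Abstract

Regret bounds for tuning an algorithm online rest on the probability that a random transition equation has a solution in a given interval. For equations $a(t)+\langle X,u(t)\rangle=0$ with $u(t)$ a unit vector, Dewasurendra recently showed that the best uniform constant in this estimate is the larger of two fluxes of the law of $X$. The original proof uses a moving frame, the $N$-dimensional area formula, and a mollification of the density. We prove the same theorem, for every density and every absolutely continuous boundary, from the fundamental theorem of calculus, Tonelli's theorem, and Fatou's lemma. Almost surely, a function of this form that has a root also crosses a thin band above zero, and the fluxes directly bound its expected variation inside that band.

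## 1 Introduction

When the parameter of a clustering or graph-learning algorithm moves, its output can jump. An online learner can still tune the parameter with sublinear regret if the jumps of different instances do not accumulate in one place (Balcan et al., 2018). Balcan et al. (2026) asked what conditions prevent such accumulation when the jumps are roots of random polynomials or Pfaffian functions.

Dewasurendra (2026) studies this question for normalized affine boundaries

$$h_X(t)=a(t)+\langle X,u(t)\rangle,\qquad \|u(t)\|_2=1.$$

The main theorem of that paper bounds the probability of a root by a translation term plus a rotation term, and identifies the optimal uniform constant. Its proof measures the set swept out in $\mathbb R^N$ by a moving hyperplane. It reparameterizes the boundary, builds a frame by parallel transport, computes a Jacobian, and applies the area formula. The resulting integrals over individual hyperplanes are not controlled for a rough density. The proof therefore also smooths the density, bounds the fluxes of the smoothed law, and passes to a limit.

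We work instead with the real function $t\mapsto h_X(t)$. There are three steps.

- The maximum of $h_X$ is almost surely nonzero. Thus, if $h_X$ has a root, it also takes a positive value.
- Such a function has variation at least $\epsilon$ inside the band $[0,\epsilon]$, for all small $\epsilon$. By the definition of the fluxes, the expected variation inside the band is at most $\epsilon$ times the desired bound.
- Translations and short rotations give the matching lower bounds.

Only slabs of positive width occur, so neither the density nor the boundary has to be approximated.

Two of these steps have direct precedents. The band integral is due to Kac (1943), and combining it with the theorems of Tonelli and Fatou is the standard way to prove a Rice inequality for smooth functions (Briquel and Bürgisser, 2020). The lower-bound constructions are Dewasurendra's, and we only shorten their analysis. What we add is the observation that the first step replaces all the smoothness and finiteness hypotheses of the Rice argument, which then gives the full flux bound.

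## 2 Slab Flux

Let $X$ be a random vector in $\mathbb R^N$ with an arbitrary density $f$. Its two fluxes are

$$\mathcal R_0=\sup_{u,J}\frac{\mathbb P\{\langle X,u\rangle\in J\}}{|J|},\qquad
\mathcal R_1=\sup_{u\perp v,\;J}\frac{\mathbb E\big[|\langle X,v\rangle|\,\mathbf 1\{\langle X,u\rangle\in J\}\big]}{|J|}.\tag{1}$$

Here $u,v$ are unit vectors and $J$ is a bounded interval of positive length. Projections of $X$ have no atoms, so it does not matter whether $J$ contains its endpoints. In dimension one, $\mathcal R_1=0$. Either flux may be infinite, and we use the convention $0\cdot\infty=0$. Dewasurendra gives both (1) and an equivalent definition by hyperplane integrals. Appendix A checks the equivalence and the routine measurability used below.

A *normalized boundary* consists of a compact interval $I$ and absolutely continuous maps $a:I\to\mathbb R$ and $u:I\to\mathbb S^{N-1}$. Put

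$$h_x(t)=a(t)+\langle x,u(t)\rangle,\qquad \operatorname{TV}_I(a)=\int_I|a'|\,dt,\qquad \operatorname{Len}_I(u)=\int_I\|u'\|_2\,dt.$$

**Theorem 1 (Affine flux bound; Dewasurendra, 2026, Theorem 1).** *Whatever the density $f$, each normalized boundary satisfies*

$$\mathbb P\{h_X\text{ has a root in }I\}\le \mathcal R_0\operatorname{TV}_I(a)+\mathcal R_1\operatorname{Len}_I(u).\tag{2}$$

*Furthermore, with the supremum taken over normalized boundaries for which the denominator is positive,*

$$C_{\rm univ}:=\sup_{I,a,u}\frac{\mathbb P\{h_X\text{ has a root in }I\}}{\operatorname{TV}_I(a)+\operatorname{Len}_I(u)}=\max\{\mathcal R_0,\mathcal R_1\}.\tag{3}$$

*In particular, $C_{\rm univ}$ is finite exactly when $\mathcal R_0$ and $\mathcal R_1$ are.*

Section 3 proves (2), which implies $C_{\rm univ}\le\max\{\mathcal R_0,\mathcal R_1\}$. Section 4 proves the reverse inequality.

## 3 Band Crossing

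We first rule out functions that touch zero without ever rising above it.

**Lemma 2 (Nonzero maximum).** *For every normalized boundary, $\mathbb P\{\max_I h_X=0\}=0$.*

*Proof.* Let $e$ range over the $2N$ signed coordinate vectors. Since $u(t)$ is a unit vector, the compact sets $I_e=\{t\in I:\langle e,u(t)\rangle\ge N^{-1/2}\}$ cover $I$. Hence $\max_I h_x$ is one of the numbers $M_e(x)=\max_{I_e}h_x$, where empty sets $I_e$ are discarded. Each $M_e$ is $1$-Lipschitz, and

$$M_e(x+\delta e)\ge M_e(x)+\delta N^{-1/2}\qquad(\delta>0).$$

So the closed set $\{M_e=0\}$ meets each line parallel to $e$ at most once. By Tonelli's theorem it is Lebesgue null, and $X$ avoids it almost surely. $\square$

*Proof of the upper bound (2).* Write $h=h_X$, and for $\epsilon>0$ let

$$K_\epsilon=\frac1\epsilon\int_I|h'(t)|\,\mathbf 1\{0\le h(t)\le\epsilon\}\,dt.$$

Suppose that $h$ has a root and $\max_I h\ge\epsilon$. Choose a closest pair of points from the nonempty compact sets $\{h=0\}$ and $\{h=\epsilon\}$. Between these points $h$ stays in $[0,\epsilon]$, since otherwise the intermediate value theorem would give a closer pair. As $h$ is absolutely continuous, the integral of $|h'|$ between them is at least $\epsilon$, so $K_\epsilon\ge1$. By Lemma 2, it follows that

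$$\mathbf 1\{h\text{ has a root in }I\}\le\liminf_{n\to\infty}K_{1/n}\qquad\text{almost surely}.\tag{4}$$

For almost every $t$, both $a$ and $u$ are differentiable. At such a point, $|h'(t)|\le|a'(t)|+|\langle X,u'(t)\rangle|$, and $u'(t)\perp u(t)$ because $\|u\|_2$ is constant. The event $0\le h(t)\le\epsilon$ says that $\langle X,u(t)\rangle$ lies in a fixed interval of length $\epsilon$. Definition (1) therefore gives

$$\frac1\epsilon\,\mathbb E\big[|h'(t)|\,\mathbf 1\{0\le h(t)\le\epsilon\}\big]\le\mathcal R_0|a'(t)|+\mathcal R_1\|u'(t)\|_2 .$$

Integrating over $I$ and using Tonelli's theorem yields

$$\mathbb EK_\epsilon\le\mathcal R_0\operatorname{TV}_I(a)+\mathcal R_1\operatorname{Len}_I(u)$$

for every $\epsilon>0$. Now take expectations in (4) and apply Fatou's lemma. $\square$

## 4 Matching Lower Bounds

We keep Dewasurendra's two test families and the device of averaging over the offset. Since only a lower bound is needed, Fatou's lemma can replace the truncation and dominated convergence used there.

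*Proof of the lower bound in (3).* For translations, fix a unit vector $u$ and a compact interval $J$ of positive length. The boundary with $I=J$, $a(t)=-t$, and constant direction $u$ has variation $|J|$ and length zero. It has a root precisely when $\langle X,u\rangle\in J$. Thus $\mathbb P\{\langle X,u\rangle\in J\}\le C_{\rm univ}|J|$, and so $\mathcal R_0\le C_{\rm univ}$.

For rotations, let $N\ge2$. Fix unit vectors $u\perp v$ and a nonempty bounded open interval $J$, and put

$$g(t)=\langle X,\,u\cos t+v\sin t\rangle .$$

For each $s\in\mathbb R$ and $\tau>0$, the function $g-s$ on $[0,\tau]$ comes from a normalized boundary with variation zero and length $\tau$. Hence $\mathbb P\{s\in g([0,\tau])\}\le C_{\rm univ}\tau$. Integrating over $s\in J$ gives

$$\mathbb E\,\frac{|g([0,\tau])\cap J|}{\tau}\le C_{\rm univ}|J|.\tag{5}$$

If $g(0)\in J$, then for small $\tau$ the set $g([0,\tau])\cap J$ contains the segment from $g(0)$ to $g(\tau)$, whose length is $\tau|g'(0)|+o(\tau)$. Fatou's lemma in (5), along $\tau=1/n$, shows that

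$$\mathbb E\big[|g'(0)|\,\mathbf 1\{g(0)\in J\}\big]\le C_{\rm univ}|J|.$$

Since $g(0)=\langle X,u\rangle$ and $g'(0)=\langle X,v\rangle$, this gives $\mathcal R_1\le C_{\rm univ}$ and completes the proof of Theorem 1. $\square$

The first family has no rotation and the second has no translation. Each coefficient in (2) is therefore optimal on its own.

## 5 Related Work and Scope

Counting random zeros through swept hyperplanes is the approach of Edelman and Kostlan (1995). Wang et al. (2026) also take this route to the questions of Balcan et al. (2026). They find exact hitting constants for $C^1$ feature curves and laws dominated by the uniform measure on a symmetric convex body. Like Dewasurendra, they obtain their upper bounds from the area formula.

The argument closest to Section 3 is the Rice inequality of Briquel and Bürgisser (2020, Theorem 3.2), which they trace to Azaïs and Wschebor (2009, Exercise 3.9). It already implies (2) for smooth boundaries that almost surely have finitely many roots. The general Kac–Rice formula of Armentano et al. (2023) assumes $C^1$ paths, together with continuity of densities and conditional laws. Neither statement covers all absolutely continuous boundaries. We avoid these hypotheses because detecting a root takes only one passage through the band, regardless of the structure of the zero set.

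Lemma 2 plays the role usually given to the lemma of Bulinskaya (1961), which excludes tangencies for $C^1$ paths. Ylvisaker (1968) proved an analogue for continuous Gaussian paths. Lemma 2 is also an instance of the classical fact that a convex set has a null boundary (see Szabó, 1997), applied to $\{x:\max_I h_x\le0\}$. None of these results is invoked in our proof.

This note concerns Theorem 1 only. The log-concave and Pfaffian bounds of Dewasurendra (2026) use that theorem through its statement, so they follow as before. The independent-coordinate bound and the polynomial lower bounds have separate proofs, which we do not revisit.

## 6 Conclusion

The fluxes are ratios over slabs, and the flux theorem can be proved entirely in those terms. A root almost surely forces a band crossing, and the fluxes bound the expected variation in the band. Averaging over the offset gives the converse. Each direction needs a single limit, and Fatou's lemma handles both.

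## A Radon Form and Measurability

**Radon form.** Fix a unit vector $u$. Let $w(x)=1$, or let $w(x)=|\langle x,v\rangle|$ for a unit vector $v\perp u$. Set

$$r(s)=\int_{\langle x,u\rangle=s}w(x)f(x)\,d\mathcal H^{N-1}(x)\in[0,\infty],$$

which is defined for almost every $s$. The Radon definition of each flux is the supremum of $\operatorname{ess\,sup}r$ over the directions. Tonelli's theorem in orthonormal coordinates gives $\mathbb E[w(X)\mathbf 1\{\langle X,u\rangle\in J\}]=\int_Jr$. Agreement with (1) thus amounts to

$$\operatorname*{ess\,sup}_s r(s)=\sup_J\frac1{|J|}\int_Jr(s)\,ds.$$

The right side is at most the left. If the right side is finite, then $r$ is locally integrable, and Lebesgue's differentiation theorem gives the opposite inequality.

**Measurability.** Set $a'$ and $u'$ to zero where they do not exist. They are then Borel functions, so the integrand of $K_\epsilon$ is Borel in $(t,x)$. The functions $x\mapsto\min_Ih_x$ and $x\mapsto\max_Ih_x$ are $1$-Lipschitz, so

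$$\{(s,x):s\in h_x(I)\}=\{(s,x):\min_Ih_x\le s\le\max_Ih_x\}$$

is closed. This covers the root events and the use of Tonelli's theorem in (5).
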